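# Newton's method for sections on Riemannian manifolds: A pointwise convergence criterion with sharp constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $C^1$-section $\xi$ of a vector bundle of rank $m$, with an arbitrary connection, over a complete $m$-dimensional Riemannian manifold. At each point $p$ near which $\mathrm D\xi$ is invertible and Lipschitz, we define a threshold $\rho(p)$ from the pointwise relative variation of $\mathrm D\xi$. Newton's method is shown to converge quadratically from $p$ whenever its first step is shorter than $\rho(p)$. The constant in this criterion and the error bounds are sharp, and no curvature or injectivity radius enters. The threshold is at least the constant $b$ of Li and Wang [J. Complexity 24 (2008) 423–451] whenever their 2-piece $L$-average Lipschitz condition holds on the ball that defines $b$. We also show that their convergence criterion and distance estimates remain valid under a strictly weaker 1-piece condition. Their uniqueness ball is recovered under the 1-piece condition in the noncritical case, with an additional hypothesis.

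*Keywords:* Newton's method; Riemannian manifold; Section; Convergence criterion; Approximate singular point

## 1. Introduction

Kantorovich's theorem [13] and Smale's $\alpha$-theory [17] guarantee the convergence of Newton's method from information at or near the initial point. Wang [18] derived both from a Lipschitz condition with $L$-average. His criterion is $\beta\le b$, where $\beta$ is the length of the first step and $b$ is determined by $L$.

On Riemannian manifolds, Kantorovich's theorem is due to Ferreira and Svaiter [11], and $\alpha$-theory was developed in [8,14]. Alvarez, Bolte and Munier [1] obtained a unified curvature-free criterion for vector fields and mappings. Li and Wang [15, Theorem 4.1] proved the criterion $\beta\le b$ for sections of vector bundles with arbitrary connections. Later, Argyros [3] and Argyros, George and Dass [4] refined the majorizing sequences, the latter by adding a center 2-piece condition. Bittencourt and Ferreira [7] proved robustness and $Q$-quadratic estimates for vector fields. A local theory with retractions is given in [19].

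The affine invariant theorems of [1,4,7,15] measure the variation of $\mathrm D\xi$ against the single operator $\mathrm D\xi(p_0)$, after transport along broken geodesics. This has two costs. The hypothesis must absorb the holonomy of all these paths. Moreover, $\mathrm D\xi$ must stay within relative distance $1$ of $\mathrm D\xi(p_0)$ on a ball that reaches the solution.

The purpose of this paper is to remove both requirements. We use a function $g$ which, for a $C^2$-section, satisfies
$$g(p)\le\|\mathrm D\xi(p)^{-1}\mathcal D^2\xi(p)\|,$$
with both factors taken at the same point. Put
$$\rho(p)=\inf_\sigma\int_0^T\exp\Big(-\int_0^s g(\sigma(x))\,dx\Big)ds,$$
where $\sigma$ runs over unit-speed paths from $p$, continued as long as $\mathrm D\xi$ is invertible and locally Lipschitz. Let $\theta(p)$ be the length of the Newton step at $p$ divided by $\rho(p)$. Our main result, Theorem 4.1, says that $\theta(p_0)<1$ implies convergence, with
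$$\theta(p_{n+1})\le 1-(1-\theta(p_n))e^{\theta(p_n)}\le\theta(p_n)^2 .$$
Neither the constant $1$ nor the first inequality can be improved. Theorem 4.2 is a radial version that includes the critical case.

These results improve [15, Theorem 4.1] in two ways.

- *The hypothesis is weaker.* The criterion $\beta\le b$ and the step and distance estimates hold under a 1-piece condition, which uses only minimizing geodesics from $p_0$ (Theorem 5.1). This covers sections to which [15, Theorem 4.1] does not apply for any $L$ (Example 5.1).
- *The threshold is larger.* If the 1-piece condition holds on the ball that defines $b$, then $\rho(p_0)\ge b$. The inequality is strict if $\mathrm D\xi$ is invertible and Lipschitz near the closed ball (Proposition 5.1). For a natural vector field on hyperbolic space, our criterion accepts every initial point, while those of [1,4,7,15] are confined to a ball of radius $0.84$ (Example 6.1).

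We do not claim to recover every criterion obtained from center-Lipschitz estimates, such as those of [4,5,10]; see Section 7.

The induction in Theorem 4.2 follows [11], and its quadratic estimate has the form given in [7]. Affine invariant hypotheses go back to Deuflhard and Heindl [9]. Bounding one derivative by the preceding one at the same point, and integrating along a line, is familiar from self-concordance [6,16]. What we add is the threshold $\rho$ and its comparison with the Newton vector field along each step.

Sections 2 and 3 contain the definitions and auxiliary results. The main theorems are proved in Section 4. Section 5 treats the 1-piece condition, and Section 6 gives applications.

## 2. Notions and preliminaries

Let $M$ be a smooth, connected, complete Riemannian manifold of dimension $m$, with distance $d$ and open balls $\mathbf B(p,r)$. Let $E\to M$ be a smooth vector bundle of rank $m$ with a smooth connection $\mathrm D$. No metric on $E$ is assumed. As in [15], $P_{c,q,p}$ and $\mathcal P_{c,q,p}$ denote parallel transport from $p$ to $q$ along $c$, in $TM$ and in $E$ respectively. The former is an isometry.

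Let $\xi$ be a $C^1$-section of $E$. Its zeros are called *singular points*. For $v\in T_pM$, $c(t)=\exp_p(tv)$ and $q=c(1)$, write
$$\delta_p(v)=\mathcal P_{c,p,q}\,\mathrm D\xi(q)\,P_{c,q,p}-\mathrm D\xi(p).$$

**Definition 2.1.** Let $\Omega$ be the open set of points near which $\mathrm D\xi$ is invertible and Lipschitz in local coordinates. For $p\in\Omega$ put $N(p)=-\mathrm D\xi(p)^{-1}\xi(p)$ and
$$g(p)=\limsup_{v\to0}\frac{\|\mathrm D\xi(p)^{-1}\delta_p(v)N(p)\|}{\|v\|\,\|N(p)\|},\tag{2.1}$$
with $g(p)=0$ if $N(p)=0$.

The function $g$ is Borel and locally bounded on $\Omega$. If $\xi$ is $C^2$, then $\delta_p(v)w=\mathcal D^2\xi(p)(w,v)+o(\|v\|)$, where $\mathcal D^2\xi$ is the second covariant derivative. In that case $g\le\|\mathrm D\xi^{-1}\mathcal D^2\xi\|$.

**Lemma 2.1.** *Let $c:[0,\ell]\to\Omega$ be a unit-speed geodesic. Put $e=c'(0)$ and $Y(s)=P_{c,c(0),c(s)}N(c(s))$. Then $Y$ is Lipschitz, and*
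$$\|Y'(s)+e\|\le g(c(s))\,\|Y(s)\|\quad\text{for almost every }s.$$

**Proof.** Put
$$F(s)=\mathcal P_{c,c(0),c(s)}\xi(c(s)),\qquad A(s)=\mathcal P_{c,c(0),c(s)}\mathrm D\xi(c(s))P_{c,c(s),c(0)}.$$
Then $A$ is Lipschitz and invertible, $F'=Ae$, and $AY=-F$. Hence $Y$ is Lipschitz, and $Y'+e=-A^{-1}A'Y$ wherever $A$ is differentiable. The vector $A(s)^{-1}(A(s+t)-A(s))Y(s)$ is the parallel transport of
$$\mathrm D\xi(c(s))^{-1}\delta_{c(s)}(tc'(s))N(c(s)).$$
Divide by $t$, let $t\to0$, and use (2.1). □

Newton's method is
$$p_{n+1}=\exp_{p_n}N(p_n),\qquad n=0,1,\dots.\tag{2.2}$$
We write $\beta=\|N(p_0)\|$ and disregard the trivial case $\beta=0$.

## 3. Auxiliary results

Consider unit-speed piecewise geodesics $\sigma:[0,T)\to\Omega$ with finitely many breaks on bounded intervals. We call $\sigma$ *admissible* if either $T=\infty$ or $\lim_{s\to T}\sigma(s)\notin\Omega$.

**Definition 3.1.** The *threshold* of $\xi$ at $p\in\Omega$ is
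$$\rho(p)=\inf_\sigma\int_0^T\exp\Big(-\int_0^s g(\sigma(x))\,dx\Big)ds,\tag{3.1}$$
where the infimum is over admissible paths with $\sigma(0)=p$. Outside $\Omega$ we put $\rho=0$.

**Lemma 3.1.** *The threshold is positive on $\Omega$. Either $\rho\equiv\infty$, or $\rho$ is finite and $1$-Lipschitz on $M$. In the latter case, for every unit-speed geodesic $c$ in $\Omega$, the functions $w=\rho\circ c$ and $k=g\circ c$ satisfy*
$$|w'|+kw\le1\quad\text{almost everywhere}.\tag{3.2}$$

**Proof.** Positivity follows from the local boundedness of $g$.

Let $s<t$. Following $c$ from $c(s)$ to $c(t)$, and then any admissible path, gives
$$w(s)\le\int_s^t e^{-\int_s^xk}\,dx+e^{-\int_s^tk}\,w(t).\tag{3.3}$$
Now join $p\in\Omega$ to $q\in M$ by a minimizing geodesic. If it lies in $\Omega$, then (3.3) gives $\rho(p)\le d(p,q)+\rho(q)$. Otherwise its part up to the first exit is admissible, so $\rho(p)\le d(p,q)$. This proves the dichotomy.

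Suppose $\rho$ is finite. Let $s$ be a point of differentiability of $w$ and a Lebesgue point of $k$. Letting $t\downarrow s$ in (3.3) gives $1-kw+w'\ge0$ at $s$. Reversing $c$ gives $1-kw-w'\ge0$. □

The threshold is easy to bound from below.

**Lemma 3.2.** *Let $0<R\le\infty$ and let $k\ge0$ be nondecreasing on $[0,R)$. Suppose that $\mathbf B(p_0,R)\subset\Omega$ and that $g\le k(d(p_0,\cdot))$ on this ball. If $d(p_0,q)\le t<R$, then*
$$\rho(q)\ge\int_t^R e^{-\int_t^sk}\,ds.$$

**Proof.** An admissible path from $q$ satisfies $d(p_0,\sigma(x))\le t+x$. Hence $T\ge R-t$, and $g(\sigma(x))\le k(t+x)$ for $x<R-t$. □

The next lemma controls $N$ along a whole Newton step, without reference to $p_0$.

**Lemma 3.3.** *Let $p\in\Omega$, $\eta=\|N(p)\|>0$ and $c(s)=\exp_p(sN(p)/\eta)$. Suppose that $c([0,\eta])\subset\Omega$ and that $g\circ c\le k$ almost everywhere, where $k$ is bounded and measurable. Let $V$ solve*
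$$V'=-1+kV,\qquad V(0)=\eta.\tag{3.4}$$
*Then $\|N(c(s))\|\le V(s)$ for $0\le s\le\eta$.*

**Proof.** In Lemma 2.1 we have $Y(0)=\eta e$, so
$$Y(s)=(\eta-s)e+\int_0^s(Y'+e).$$
For $s\le\eta$ it follows that $\|Y(s)\|\le\eta-s+\int_0^sk\|Y\|$. Since $V(s)=\eta-s+\int_0^skV$, Gronwall's inequality gives $\|Y\|\le V$. □

Define
$$\theta(p)=\frac{\|N(p)\|}{\rho(p)}\quad(p\in\Omega),\qquad S=\{p\in\Omega:\theta(p)<1\},$$
and
$$\varphi(t)=1-(1-t)e^t=\sum_{j\ge2}\frac{j-1}{j!}\,t^j .$$
The set $S$ is open. The function $\varphi(t)/t^2$ is increasing for $t>0$ and $\varphi(1)=1$, so $\varphi(t)\le t^2$ on $[0,1]$.

**Remark 3.1.** Suppose $\rho\equiv\infty$. Then $\theta\equiv0$ and $S=\Omega=M$. Also $g$ vanishes almost everywhere on each geodesic segment, since otherwise running back and forth along that segment would make (3.1) finite. By Lemma 3.3 with $k=0$, Newton's method reaches a singular point in one step from every point.

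**Lemma 3.4.** *Suppose $\rho$ is finite. Let $p\in S$ with $\eta=\|N(p)\|>0$, let $c(s)=\exp_p(sN(p)/\eta)$, and put $p^+=c(\eta)$. Then $c([0,\eta])\subset S$, and*
$$\|N(p^+)\|\le\varphi(\theta(p))\min\{\rho(p),\rho(p^+)\},\tag{3.5}$$
$$\rho(p^+)-\|N(p^+)\|\ge\rho(p)-\|N(p)\|.\tag{3.6}$$

**Proof.** By Lemma 3.1, $w=\rho\circ c\ge\rho(p)-\eta>0$ on $[0,\eta]$, so the step lies in $\Omega$. Put $k=g\circ c$ and
$$a(s)=\rho(p)-s+\int_0^skw .$$
By (3.2), $a'\le w'$ and $a'\le0$ almost everywhere. Therefore
$$0<\rho(p)-\eta\le a(s)\le\min\{\rho(p),w(s)\},\qquad a'\ge-1+ka.\tag{3.7}$$

Let $V$ solve (3.4). Lemma 3.3 gives $V\ge\|N\circ c\|\ge0$. Hence $y=V/a$ is nonnegative, and almost everywhere
$$y'=\frac{V'-ya'}{a}\le\frac{-1+kV-y(-1+ka)}{a}=-\frac{1-y}{a}.$$
Since $y(0)=\theta(p)<1$ and $a\le\rho(p)$, we obtain
$$1-y(s)\ge(1-\theta(p))\exp\Big(\int_0^s\frac{dx}{a(x)}\Big)\ge(1-\theta(p))\,e^{s/\rho(p)}.$$
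Thus $y<1$ on $[0,\eta]$, and $y(\eta)\le\varphi(\theta(p))$. Together with $\|N\circ c\|\le ya$ and (3.7), this proves $c([0,\eta])\subset S$ and (3.5).

Finally, $(a-V)'\ge k(a-V)\ge0$. Hence
$$\rho(p^+)-\|N(p^+)\|\ge a(\eta)-V(\eta)\ge\rho(p)-\eta.\qquad\square$$

## 4. Convergence criterion and uniqueness of the singular point

**Theorem 4.1.** *Let $p_0\in\Omega$ and suppose that*
$$\beta<\rho(p_0).\tag{4.1}$$
*Then Newton's method (2.2) is well-defined, stays in $S$, and converges to a singular point $p^*\in\Omega$. It satisfies $\theta(p_{n+1})\le\varphi(\theta(p_n))$ for all $n$.*

*Moreover, let $\rho_0$ be any finite number with $\beta<\rho_0\le\rho(p_0)$, and put $\theta_0=\beta/\rho_0$ and $\theta_{n+1}=\varphi(\theta_n)$. Then, for all $n\ge0$,*
$$\theta(p_n)\le\theta_n\le\theta_0^{2^n},\tag{4.2}$$
$$\|N(p_{n+1})\|\le\frac{\theta_{n+1}}{\theta_n}\|N(p_n)\|,\tag{4.3}$$
$$d(p_{n+1},p_n)\le\rho_0\theta_n,\qquad d(p_n,p^*)\le\rho_0\log\frac1{1-\theta_n}.\tag{4.4}$$

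**Proof.** By Remark 3.1 we may assume that $\rho$ is finite. Suppose $p_n\in S$ and $\theta(p_n)\le\theta_n$, as is true for $n=0$. If $N(p_n)=0$, the sequence is constant from then on. Otherwise Lemma 3.4 gives $p_{n+1}\in S$ and
$$\theta(p_{n+1})\le\varphi(\theta(p_n))\le\theta_{n+1}.$$
Since $\varphi(t)/t$ is increasing, (3.5) also gives
$$\|N(p_{n+1})\|\le\frac{\varphi(\theta(p_n))}{\theta(p_n)}\|N(p_n)\|\le\frac{\theta_{n+1}}{\theta_n}\|N(p_n)\|.$$
This proves (4.2) and (4.3) by induction. Consequently $d(p_{n+1},p_n)\le\|N(p_n)\|\le\rho_0\theta_n$.

The recursion for $\theta_n$ can be written as $\theta_n=\log(1-\theta_{n+1})-\log(1-\theta_n)$, so
$$\sum_{j\ge n}\theta_j=-\log(1-\theta_n).$$
Thus $\{p_n\}$ converges to a point $p^*$, and (4.4) holds. By (3.6), $\rho(p^*)\ge\rho(p_0)-\beta>0$. Hence $p^*\in\Omega$, and $N(p^*)=\lim N(p_n)=0$. □

When $g$ has a radial bound, the iteration is majorized by a scalar Newton sequence, and the critical case can be included.

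**Theorem 4.2.** *Let $0<R\le\infty$ and let $k$ be positive and nondecreasing on $[0,R)$. Suppose that*
$$f(t)=\beta-\int_0^te^{-\int_0^sk}\,ds$$
*has a finite zero $t^*\le R$. Suppose also that $\mathbf B(p_0,t^*)\subset\Omega$ and that $g\le k(d(p_0,\cdot))$ on this ball. Let $t_0=0$ and $t_{n+1}=t_n-f(t_n)/f'(t_n)$.*

*Then (2.2) is well-defined and converges to a singular point $p^*\in\overline{\mathbf B(p_0,t^*)}$. For all $n\ge0$,*
$$d(p_{n+1},p_n)\le\|N(p_n)\|\le t_{n+1}-t_n,\qquad d(p_n,p^*)\le t^*-t_n,\tag{4.5}$$
$$\|N(p_{n+1})\|\le\frac{t_{n+2}-t_{n+1}}{(t_{n+1}-t_n)^2}\,\|N(p_n)\|^2.\tag{4.6}$$

**Proof.** The function $f$ is strictly convex, and $f'<0$ on $[0,t^*)$. Hence $t_n$ increases strictly to $t^*$. Put $\tau_n=t_{n+1}-t_n$ and $\eta_n=\|N(p_n)\|$. We prove by induction that
$$d(p_0,p_n)\le t_n,\qquad\eta_n\le\tau_n.\tag{4.7}$$
This holds for $n=0$. Assume it for $n$, with $\eta_n>0$; the case $\eta_n=0$ is trivial.

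The Newton step $c$ from $p_n$ satisfies $d(p_0,c(s))\le t_n+s\le t_{n+1}<t^*$. So Lemma 3.3 applies with the function $k(t_n+\cdot)$. For a solution of (3.4), the function $U=V-(\eta-s)$ satisfies $U'=k(t_n+s)(U+\eta-s)$ and $U(0)=0$. Hence $\eta_{n+1}\le\Phi(\eta_n)$, where
$$\Phi(\eta)=V(\eta)=\eta^2\int_0^1(1-x)\,k(t_n+\eta x)\exp\Big(\eta\int_x^1k(t_n+\eta z)\,dz\Big)dx .$$
The quotient $\Phi(\eta)/\eta^2$ is nondecreasing on $(0,\tau_n]$.

Since $f''=-kf'$ almost everywhere, the solution for $\eta=\tau_n$ is $V(s)=-f(t_n+s)/f'(t_n+s)$. Therefore $\Phi(\tau_n)=\tau_{n+1}$, and
$$\eta_{n+1}\le\tau_{n+1}(\eta_n/\tau_n)^2.$$
This proves (4.6) and completes the induction.

Convergence and (4.5) follow from (4.7). Finally, $\xi(p_n)=-\mathrm D\xi(p_n)N(p_n)$ and $\mathrm D\xi$ is continuous on $M$, so $\xi(p^*)=0$. □

**Remark 4.1 (sharpness).** Take $M=\mathbb R$, $p_0=0$ and $\xi(x)=e^{-x}-1+\beta$. Then $\rho\equiv1$ and $N(x)=1-(1-\beta)e^x$. If $\beta\ge1$, there is no singular point, so (4.1) cannot be relaxed even to $\beta\le\rho(p_0)$. If $\beta<1$, then $N(p_{n+1})=\varphi(N(p_n))$, so (4.3) and (4.4) are equalities for $\rho_0=1$.

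Theorem 4.2 is sharp for each right-continuous $k$. Indeed,
$$\xi(x)=\beta-\int_0^x\exp\Big(-\int_0^{\min\{|s|,R\}}k\Big)ds$$
satisfies $g(x)\le k(|x|)$ for $|x|<R$. It has a zero with $|x|\le R$ only if $f$ has one.

**Theorem 4.3.** *Each connected component of $S$ contains exactly one singular point, and Newton's method converges to it from every point of that component.*

**Proof.** For $p\in S$, let $\Lambda(p)$ be the limit of Newton's method started at $p$. The iterates depend continuously on $p$. They converge locally uniformly on $S$, by (4.2) and (4.4) or by Remark 3.1. So $\Lambda$ is continuous.

Singular points in $\Omega$ are isolated, by the inverse function theorem. Hence $\Lambda$ is constant on each component. All Newton steps from $p$ lie in the open set $S$, and $\Lambda(p)\in S$, so $\Lambda(p)$ lies in the component of $p$. Finally, $\Lambda$ fixes every singular point in $S$. □

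## 5. Theorems under the 1-piece condition

We recall the data of [15,18]. Let $L$ be positive, nondecreasing and integrable on $[0,R]$, with $\int_0^R(R-u)L(u)\,du\ge R$. We may take $L$ right-continuous. Put
$$\mu(t)=1-\int_0^tL,\qquad h(t)=\beta-\int_0^t\mu .$$
Let $r_0$ be the zero of $\mu$, and let
$$b=\int_0^{r_0}L(u)u\,du=\int_0^{r_0}\mu .$$
If $\beta\le b$, then $h$ has zeros $r_1\le r_0\le r_2$. Throughout this section $\mathrm D\xi(p_0)$ is invertible.

The *2-piece $L$-average Lipschitz condition* in $\mathbf B(p_0,r)$ [15, Definition 3.1] requires
$$\|\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,q}\,\delta_q(v)\|\le\int_{l(c)}^{l(c)+\|v\|}L\tag{5.1}$$
for every minimizing geodesic $c$ from $p_0$ to a point $q$ and every $v\in T_qM$ with $l(c)+\|v\|<r$. Here $l(c)$ is the length of $c$. We keep only the infinitesimal part of this requirement.

**Definition 5.1.** The *1-piece $L$-condition* holds in $\mathbf B(p_0,r)$ if $\mathrm D\xi$ is locally Lipschitz there and
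$$\limsup_{v\to0}\frac{\|\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,q}\,\delta_q(v)\|}{\|v\|}\le L(l(c))\tag{5.2}$$
for every minimizing geodesic $c$ from $p_0$ to a point $q$ of the ball.

For a $C^2$-section, (5.2) reads $\|\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,q}\mathcal D^2\xi(q)\|\le L(d(p_0,q))$. The name follows the piecewise $\gamma$-conditions of [14].

The 2-piece condition implies the 1-piece condition. Letting $v\to0$ in (5.1) gives (5.2). Also, the maps $\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,q}$ with $l(c)\le r$ form a compact family of isomorphisms. So (5.1) gives $\delta_q(v)=O(\|v\|)$ locally uniformly in $q$, which means that $\mathrm D\xi$ is locally Lipschitz.

For a unit-speed geodesic $c$ from $p_0$, write
$$Q(s)=\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,c(s)}\mathrm D\xi(c(s))P_{c,c(s),p_0}.$$

**Lemma 5.1.** *Assume the 1-piece $L$-condition in $\mathbf B(p_0,r)$. Along every minimizing geodesic from $p_0$ in this ball, $\|Q'\|\le L$ almost everywhere and $\|Q-I\|\le1-\mu$. If $s=d(p_0,q)<\min\{r,r_0\}$, then $q\in\Omega$ and*
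$$g(q)\le L(s)\,\|Q(s)^{-1}\|\le\frac{L(s)}{\mu(s)},\tag{5.3}$$
*where $Q$ is taken along a minimizing geodesic to $q$.*

**Proof.** The function $Q$ is locally Lipschitz, and $Q(0)=I$. Condition (5.2), with $v$ tangent to the geodesic, gives $\|Q'\|\le L$ almost everywhere. Integration gives $\|Q-I\|\le1-\mu$. For $s<\min\{r,r_0\}$, Banach's lemma shows that $Q(s)$ is invertible with $\|Q(s)^{-1}\|\le1/\mu(s)$. Now insert
$$\mathrm D\xi(q)^{-1}=P_{c,q,p_0}\,Q(s)^{-1}\,\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,q}$$
into (2.1), and use (5.2) for all directions $v$. □

The function $k=L/\mu=-\mu'/\mu$ is positive and nondecreasing on $[0,r_0)$, and
$$e^{-\int_0^sk}=\mu(s).\tag{5.4}$$

**Theorem 5.1.** *Suppose that $\beta\le b$ and that the 1-piece $L$-condition holds in $\mathbf B(p_0,r_1)$. Then (2.2) is well-defined and converges to a singular point $p^*\in\overline{\mathbf B(p_0,r_1)}$. The estimates (4.5) and (4.6) hold with $t^*=r_1$, where $\{t_n\}$ is the Newton sequence of $h$ from $t_0=0$.*

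**Proof.** Apply Theorem 4.2 with $k=L/\mu$. By (5.4), $f=h$ on $[0,r_0]$. Lemma 5.1 supplies the remaining hypotheses. □

This contains the convergence assertion of [15, Theorem 4.1] and the estimates (4.3)–(4.5) of that paper. The residual estimate (4.2) of that paper is itself stated along broken geodesics, and we do not assert it here.

**Proposition 5.1.** *If the 1-piece $L$-condition holds in $\mathbf B(p_0,r_0)$, then $\rho(p_0)\ge b$. If also $\overline{\mathbf B(p_0,r_0)}\subset\Omega$, then $\rho(p_0)>b$.*

**Proof.** The first assertion follows from Lemma 3.2, (5.3) and (5.4). For the second, compactness gives $R'>r_0$ and $C$ such that $\mathbf B(p_0,R')\subset\Omega$ and $g\le C$ there. Apply Lemma 3.2 with $k=\min\{L/\mu,C\}$ on $[0,r_0)$ and $k=C$ on $[r_0,R')$. The first interval contributes at least $b$, and the second contributes a positive amount. □

Center estimates can also be used through (5.3). For constant $L$, we obtain Argyros's inequality [2] under 1-piece hypotheses.

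**Corollary 5.1.** *Let $0<K_0\le K$. Assume the 1-piece condition with $L\equiv K$ in $\mathbf B(p_0,1/K_0)$, and assume $\|Q(s)-I\|\le K_0s$ along minimizing geodesics from $p_0$ in this ball. If $(K+K_0)\beta\le1$, then (2.2) is well-defined and converges to a singular point.*

**Proof.** The proof of Lemma 5.1 shows that the ball lies in $\Omega$ and that $g\le k(d(p_0,\cdot))$ with $k(t)=K/(1-K_0t)$. Theorem 4.2 applies because
$$\int_0^{1/K_0}(1-K_0s)^{K/K_0}\,ds=\frac1{K+K_0}.\qquad\square$$

We turn to the uniqueness ball.

**Theorem 5.2.** *Let $\beta<b$ and $r_1\le r<r_2$, and assume the 1-piece $L$-condition in $\mathbf B(p_0,r)$. Suppose that one of the following holds:*

(i) *$r_1$ is less than the injectivity radius at $p_0$;*

(ii) *$r\ge r_0$ and $2\Delta<b-\beta$, where $\Delta=\max_{0\le s\le r_1}\big(\beta(1-s/r_1)-h(s)\big)$.*

*Then $p^*$ is the only singular point in $\overline{\mathbf B(p_0,r)}$.*

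**Proof.** For a unit vector $e\in T_{p_0}M$ and $c(s)=\exp_{p_0}(se)$, put
$$G(se)=F(s)=\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,c(s)}\xi(c(s)).$$
Then $G$ is a $C^1$ map of $T_{p_0}M$, $\|F(0)\|=\beta$, and $F'=Qe$. As long as $c$ is minimizing and $s\le r$, Lemma 5.1 gives
$$\langle F(s),e\rangle\ge-\beta+\int_0^s\mu=-h(s).\tag{5.5}$$
Since $h<0$ on $(r_1,r_2)$, every singular point in $\overline{\mathbf B(p_0,r)}$ lies in $\overline{\mathbf B(p_0,r_1)}$.

Assume (i). Since $r_1<r_0$, continuity gives a number $r'>r_1$, less than the injectivity radius, such that $\|Q(s)-I\|<1$ for all $e$ and all $s\le r'$. Thus $\langle F(s),e\rangle$ is strictly increasing on $[0,r']$. By (5.5) at $s=r_1$, we have $\langle G(v),v\rangle>0$ for $\|v\|=r'$. So $G$ has Brouwer degree $1$ on this ball.

At a zero $v=se$ of $G$,
$$G'(v)=Q(s)\circ\big(P_{c,p_0,c(s)}\,d(\exp_{p_0})_v\big).$$
Both factors are invertible throughout the ball and equal $I$ at its center, so $\det G'(v)>0$. Hence $G$ has exactly one zero in the ball.

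Assume (ii). Let $c:[0,\ell]\to M$ be a unit-speed minimizing geodesic from $p_0$ to a singular point, with $0<\ell\le r_1$. Then $F(\ell)=0$ and $\|F''\|\le L=h''$ almost everywhere. The kernel of the linear interpolation error has constant sign. This and the convexity of $h$ give
$$\Big\|F(s)-\Big(1-\frac s\ell\Big)F(0)\Big\|\le\Big(1-\frac s\ell\Big)\beta+\frac s\ell h(\ell)-h(s)\le\Big(1-\frac s{r_1}\Big)\beta-h(s)\le\Delta .$$
Therefore $\|F(s)\|\le(1-s/r_1)\beta+\Delta\le h(s)+2\Delta$. Since $\|N(c(s))\|=\|Q(s)^{-1}F(s)\|$, Lemmas 5.1 and 3.2 yield
$$\|N(c(s))\|<\frac{h(s)+b-\beta}{\mu(s)}=\frac1{\mu(s)}\int_s^{r_0}\mu\le\rho(c(s)).$$
Thus $c$ lies in $S$, and Theorem 4.3 gives $c(\ell)=p^*$. □

Condition (i) always holds on a Hadamard manifold. Condition (ii) does not involve the geometry of $M$. For $L\equiv K$ we have $\Delta=Kr_1^2/8$, and the inequality in (ii) becomes $K\beta<\sqrt2-1$.

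**Example 5.1.** We construct a section to which Theorem 5.1 applies, while [15, Theorem 4.1] does not apply for any $L$.

Let $M=\mathbb R^2$, $p_0=0$ and $z=(\frac12,0)$, and let $E$ be trivial. Choose a smooth 1-form $\omega$, supported within distance $\frac1{10}$ of $(\frac14,0)$, such that $H(x)=\int_{[0,x]}\omega$ has $\partial_2H(z)\ne0$. For small $\varepsilon>0$ put $\mathrm D_v\zeta=\partial_v\zeta+\varepsilon\omega(v)\zeta$. Radial transport from $x$ to $0$ is multiplication by $\lambda(x)=e^{\varepsilon H(x)}$. Let
$$\xi(x)=x+\big(\psi_1(x_1)+t\psi_2(x)-\tfrac12\big)e_1,$$
with the following smooth data.

- $\psi_1(0)=\psi_1'(0)=0$ and $0\le\psi_1''\le1=\psi_1''(0)$, with $\psi_1''$ supported in $[-\frac1{10},\frac1{10}]$.
- $\psi_2(x)=\chi(\|x-z\|)x_2^2/2$, where $0\le\chi\le1$ is a logarithmic cutoff equal to $1$ near $0$. Its support and the quantities $|s\chi'(s)|$, $|s^2\chi''(s)|$ are small. Thus $\partial^2\psi_2$ is uniformly close to $\chi\,dx_2^2$.
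- $t>0$ is fixed by $\max\big(t\lambda\|\partial^2\psi_2\|\big)=1$.

The supports of $\psi_1''(x_1)$, $\omega$ and $\psi_2$ are disjoint, and $\mathcal D^2\xi=O(\varepsilon)$ on the support of $\omega$. Since $\mathrm D\xi(0)=I$, the 1-piece condition holds with $L\equiv1$, and $\beta=b=\frac12$.

Choose a point $y$ and a unit vector $w$ with $t\lambda(y)|\partial^2\psi_2(y)(w,w)|=1$. Then $y$ is close to $z$ and $w$ is close to $\pm e_2$. After changing the sign of $w$ if necessary, $\partial_w\lambda(y)<0$. Put $j(s)=t|\partial^2\psi_2(y+sw)(w,w)|$. Since $\lambda(y+sw)j(s)$ is maximal at $s=0$, we have $j'(0)>0$. For $q=y$, $v=sw$ and small $s>0$, the left side of (5.1) is therefore at least
$$\lambda(y)\int_0^sj>s.$$

Now suppose that some $L$ satisfies the hypotheses of [15, Theorem 4.1]. Then (5.1) at $q=0$ forces $L\ge1$. The condition $b\ge\frac12$ then forces $L\equiv1$ on $[0,1)$ and $r_1=1$. This contradicts the last inequality.

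## 6. Applications to analytic sections and approximate singular points

Suppose first that $M$, $E$, $\mathrm D$ and $\xi$ are analytic and that $p_0\in\Omega$. As in [8,15], put
$$\gamma=\sup_{j\ge2}\Big\|\frac{\mathrm D\xi(p_0)^{-1}\mathcal D^j\xi(p_0)}{j!}\Big\|^{1/(j-1)},\qquad\alpha=\beta\gamma .$$

**Corollary 6.1.** *In this analytic setting, if $0<\gamma<\infty$, then*
$$\theta(p_0)\le\frac{\alpha}{3-2\sqrt2}.$$
*The inequality is strict if $\mathrm D\xi$ is invertible on the closed ball of radius $(1-1/\sqrt2)/\gamma$ about $p_0$.*

**Proof.** Let $c$ be a unit-speed geodesic from $p_0$ with $c'(0)=e$, and let $Y_1,Y_2$ be parallel unit fields along it. The function
$$s\mapsto\mathrm D\xi(p_0)^{-1}\mathcal P_{c,p_0,c(s)}\mathcal D^2\xi(c(s))(Y_1,Y_2)$$
is analytic. Its $j$th derivative at $0$ is $\mathrm D\xi(p_0)^{-1}\mathcal D^{j+2}\xi(p_0)(Y_1,Y_2,e,\dots,e)$. For $0\le s<1/\gamma$, its norm is therefore at most
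$$\sum_{j\ge0}(j+2)(j+1)\gamma^{j+1}s^j=\frac{2\gamma}{(1-\gamma s)^3}=:L(s).$$
For this $L$ we have $r_0=(1-1/\sqrt2)/\gamma$ and $b=(3-2\sqrt2)/\gamma$. Apply Proposition 5.1. □

The next result does not need analyticity. Following [15, Definition 6.2], $p_0$ is an *approximate singular point* in the sense of $\|N(p_n)\|$ if (2.2) is well-defined and
$$\|N(p_n)\|\le(1/2)^{2^{n-1}}\|N(p_{n-1})\|\quad\text{for all }n\ge1.$$

**Corollary 6.2.** *Let $\theta_*=0.643\ldots$ be the positive root of $\varphi(t)=t/2$. If $p_0\in\Omega$ and $\theta(p_0)\le\theta_*$, then $p_0$ is an approximate singular point in this sense. The constant $\theta_*$ cannot be increased.*

**Proof.** Apply Theorem 4.1 with $\theta_0=\theta_*$, and put $q_n=\theta_{n+1}/\theta_n$. Then $q_0=1/2$. Since $\varphi(t)/t^2$ is increasing,
$$q_{n+1}=\theta_{n+1}\frac{\varphi(\theta_{n+1})}{\theta_{n+1}^2}\le\theta_{n+1}\frac{\varphi(\theta_n)}{\theta_n^2}=q_n^2 .$$
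The assertion follows from (4.3). The first example in Remark 4.1 shows that $\theta_*$ is optimal. □

**Example 6.1.** Let $M$ be hyperbolic space of curvature $-1$. Fix $o\in M$, put $r=d(o,\cdot)$, and take $\xi=\operatorname{grad}\cosh r$ with the Levi-Civita connection. Then $\mathrm D\xi=(\cosh r)I$, and
$$\|N\|=g=\tanh r<1.$$
Hence $\rho\ge1$, and (4.1) holds at every point of $M$.

In contrast, the hypotheses of [1,4,7,15] give $\|Q(s)-I\|<1$ for $s<d(p_0,p^*)=r(p_0)$. Along the geodesic leading away from $o$, this forces $\cosh 2r(p_0)\le2\cosh r(p_0)$. Hence $r(p_0)<0.84$, whatever majorant or center majorant is chosen.

**Example 6.2.** Let $\xi$ be a complex polynomial of degree $\nu\ge2$, and let $R>0$ be the distance from $z_0$ to its critical points. Then $|\xi''/\xi'|\le(\nu-1)/(R-t)$ at distance $t<R$ from $z_0$. Lemma 3.2 gives $\rho(z_0)\ge R/\nu$. So Newton's method converges quadratically whenever
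$$|\xi(z_0)/\xi'(z_0)|<R/\nu .$$
For $\xi(z)=z^\nu-a$, the straight path to $0$ shows that $\rho(z)=|z|/\nu$. Thus $\theta(z)=|1-az^{-\nu}|$, and for $\theta(z_0)<1$ Theorem 4.1 recovers Guo's residual estimate $\theta(z_{n+1})\le\theta(z_n)^2$ [12].

## 7. Concluding remark

The convergence theorem of [15] uses the 2-piece condition to compare every Newton step with $\mathrm D\xi(p_0)$. Lemma 3.3 replaces this comparison by a differential inequality in the tangent bundle, where parallel transport is isometric. Identity (5.4) shows that nothing is lost in the constants.

Two limitations remain. First, we do not know whether the 1-piece condition alone gives the whole uniqueness ball of [15, Theorem 4.2]; Theorem 5.2 needs $\beta<b$ and either (i) or (ii). Second, $g$ does not detect cancellation in a rapidly oscillating derivative. When the center-Lipschitz constant is smaller than the Lipschitz constant, the criteria of [4,5,10] can use such cancellation, and we have not shown that they follow from (4.1). Example 6.1 shows that (4.1) does not follow from any criterion that keeps $\mathrm D\xi$ within relative distance $1$ of $\mathrm D\xi(p_0)$ on a ball reaching the solution.
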